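# Which Local Preferences Make Justifiable Exceptions Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozzato, Serafini and Eiter gave a sufficient condition, the connector property, for a local preference to make entailment in simple contextualized knowledge repositories (sCKRs) $\Pi^p_2$-hard. We replace it by a classification. We consider normal-form sCKRs with *eval* over uniquely named individuals, and all asymmetric polynomial-time preferences that see only where in the hierarchy the exceptions originate. Entailment is $\Pi^p_2$-complete unless the preference is a *bottleneck* preference: it is monotone, and every strict comparison is due to a single exception. For bottleneck preferences entailment is coNP-complete, provided that the preference is a weak order or that each context has boundedly many possible exceptions. If NP ≠ coNP, this proviso cannot be dropped. Under the same proviso we determine when satisfiability is in P, NP-complete or $\Sigma^p_2$-complete. It is $\Sigma^p_2$-complete for the preference currently used for general hierarchies.

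## 1 sCKR syntax and semantics

In an sCKR, a context inherits defeasible axioms from the contexts above it and may override them by justified exceptions. A *local preference* says which sets of exceptions are better at a context, and the semantics leaves its choice open. Theorem 4 of [1] states that $\mathsf c$-entailment is $\Pi^p_2$-complete whenever this preference has the connector property (CP). We ask which local preferences avoid this cost.

### 1.1 Repositories and justification

An sCKR $\mathfrak K$ consists of a finite poset of contexts and a knowledge base for each context. Here $\mathsf c\prec\mathsf c'$ means that $\mathsf c$ is more specific. We follow the definitions of [1–3], in the setting of the datalog translation of [1]:

- Axioms are in $\mathcal{SROIQ}$-RL normal form (Tables 2–4 of [1]). They are strict axioms, defeasible axioms $\mathrm D(\alpha)$, or inclusions $\mathit{eval}(A,\mathsf c')\sqsubseteq B$, which import a concept or role from $\mathsf c'$.
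- Names are unique, and the domain is the set of individuals named in $\mathfrak K$.
- Defeasible axioms are instantiated as in Table 5 of [1]. An instance is thus a ground Horn clause, a set of such clauses with a common head (for $\exists R.A\sqsubseteq B$), or an equivalence of two atoms (for $\mathrm{Inv}(R,S)$).

Let $E_{\mathsf c}$ be the set of instances of defeasible axioms stated strictly above $\mathsf c$. Each instance is tagged with its *origin*, the context that states it. An *exception map* $\vec\chi$ selects a set $\chi_{\mathsf c}\subseteq E_{\mathsf c}$ of clashing assumptions for every $\mathsf c$.

A *CAS-model* consists of an exception map and an interpretation for each context, such that:

- every axiom holds at its own context;
- strict axioms also hold at all lower contexts;
- every instance in $E_{\mathsf c}\setminus\chi_{\mathsf c}$ holds at $\mathsf c$.

These conditions form a ground Horn theory $H(\vec\chi)$ of polynomial size. Call $\vec\chi$ *consistent* if $H(\vec\chi)$ is satisfiable. Adding exceptions preserves consistency.

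A consistent map is *justified* if each $e\in\chi_{\mathsf c}$ has a clashing set: a set of possibly negated assertions that contradicts $e$ and holds at $\mathsf c$ in all models of $H(\vec\chi)$.

**Lemma 1.** *An exception map is justified iff it is minimal among the consistent maps under pointwise inclusion. Hence justification can be checked in polynomial time.*

*Proof.* Restoring an instance that has a clashing set destroys consistency, so justified maps are minimal.

Conversely, let $\vec\chi$ be minimal, let $e\in\chi_{\mathsf c}$, and let $M$ be the least model of $H(\vec\chi)$. By minimality, $M$ violates a clause $b_1\wedge\dots\wedge b_r\to h$ of $e$. All $b_i$ are entailed, so for $h=\bot$ they form a clashing set. Otherwise, any model of $H(\vec\chi)\cup\{h\}$ would satisfy $e$, whichever of the three forms $e$ has. No such model exists by minimality. Thus $\neg h$ is entailed, and $\{b_1,\dots,b_r,\neg h\}$ is a clashing set. ∎

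### 1.2 Local preferences

A *type* $\tau=(P,E,o)$ consists of a finite poset $P$, a finite set $E$ of *items* and a map $o:E\to P$. It is *flat* if $|P|=1$. The type of a context $\mathsf c$ consists of the contexts strictly above $\mathsf c$, the set $E_{\mathsf c}$ and the origin map.

A *local preference* assigns to each type an asymmetric relation $>$ on the subsets of $E$, where $\chi>\psi$ reads "$\chi$ is better than $\psi$". Throughout, we require $>$ to be invariant under isomorphisms of types and decidable in polynomial time. So it may depend on the hierarchy and on the origins of exceptions, but not on the content of axioms. It need not be transitive or favour fewer exceptions.

As in [1, 3], $\vec\psi$ is *preferred* to $\vec\chi$ if $\psi_{\mathsf c}>\chi_{\mathsf c}$ for some $\mathsf c$, and $\chi_{\mathsf d}>\psi_{\mathsf d}$ for no $\mathsf d$. A *CKR-model* is a CAS-model with a justified map to which no justified map is preferred. We study three problems:

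- *satisfiability*: does $\mathfrak K$ have a CKR-model?
- *model checking*: is a given CAS-interpretation a CKR-model?
- *$\mathsf c$-entailment*: does a given atomic assertion hold at $\mathsf c$ in all CKR-models?

Consider the following properties, each required for all types and all sets of items.

- **(M)** If $\chi'\subseteq\chi$, $\chi>\psi$ and $\psi\subseteq\psi'$, then $\chi'>\psi'$.
- **(U)** If $\chi>\psi_1\cup\psi_2$, then $\chi>\psi_1$ or $\chi>\psi_2$.
- **(W)** If $\chi>\psi$, then for every $\omega$ we have $\chi>\omega$ or $\omega>\psi$.

A preference with (W) is a *weak order*. We call a preference with (M) and (U) a *bottleneck* preference. For these,

$$\chi>\psi\quad\text{iff}\quad \chi>\{e\}\text{ for some }e\in\psi. \tag{1}$$

This includes the case $\psi=\emptyset$, since $\chi>\emptyset$ would give $\chi>\chi$ by (M). Property (U) is a form of the union property of relative likelihood [4].

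## 2 Reasoning and complexity

Call an sCKR *$k$-bounded* if $|E_{\mathsf c}|\le k$ for all $\mathsf c$.

**Theorem 1.** *For every local preference there is a $k_0$ such that Table 1 gives the complexity of reasoning on $k$-bounded sCKRs, for each $k\ge k_0$. Rows 1, 3 and 4 also hold for arbitrary sCKRs.*

**Table 1.** Complexity of reasoning by local preference

| Row | Bottleneck | Weak order | Satisfiability | Model checking | $\mathsf c$-entailment |
|---|---|---|---|---|---|
| 1 | yes | yes | in P | in P | coNP-complete |
| 2 | yes | no | NP-complete | in P | coNP-complete |
| 3 | no | yes | in P | coNP-complete | $\Pi^p_2$-complete |
| 4 | no | no | $\Sigma^p_2$-complete | coNP-complete | $\Pi^p_2$-complete |

The closest earlier result is the sufficient condition (CP) of [1]. Later work [3] restates the $\Pi^p_2$ bound and observes that the global preference need not be transitive. Individual preferences have been analysed for stratified belief bases [5, 6], prioritized repairs [7] and Pareto optimal allocations [8]. Theorem 1 quantifies over all preferences in the sense of Section 1.2. Its proof is completed in Section 2.4.

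### 2.1 Complexity under weak orders and bottleneck preferences

By Lemma 1, model checking is always in coNP: guess a preferred justified map. Hence satisfiability is in $\Sigma^p_2$ and $\mathsf c$-entailment is in $\Pi^p_2$. If model checking is in P, these bounds drop to NP and coNP.

**Proposition 1.** *Under a weak order, an sCKR has a CKR-model iff it has a CAS-model. Hence satisfiability is in P.*

*Proof.* Within a type, let $r(\chi)$ be the number of sets better than $\chi$. If $\chi\not>\psi$, then by (W) every set better than $\psi$ is better than $\chi$, so $r(\psi)\le r(\chi)$. If $\chi>\psi$, the reverse inclusion holds by asymmetry, and $\chi$ shows that it is strict. Thus

$$\chi>\psi\quad\text{iff}\quad r(\chi)<r(\psi). \tag{2}$$

If a CAS-model exists, so does a justified map, by Lemma 1. One that minimizes $\sum_{\mathsf c}r(\chi_{\mathsf c})$ yields a CKR-model. It therefore suffices to test whether the map $\chi_{\mathsf c}=E_{\mathsf c}$ is consistent. ∎

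**Proposition 2.** *Let $>$ be a bottleneck preference. Model checking is in P on every class of sCKRs where, given $\mathsf c$ and $\chi\subseteq E_{\mathsf c}$, the inclusion-maximal sets $\psi$ with $\psi>\chi$ can be listed in polynomial time. This covers the $k$-bounded sCKRs, and all sCKRs if $>$ is also a weak order.*

*Proof.* First check that the input is a CAS-model with a justified map $\vec\chi$. For each context $\mathsf d$, put
$$t_{\mathsf d}=\{e\in E_{\mathsf d}:\chi_{\mathsf d}\not>\{e\}\}.$$
By (1), $\chi_{\mathsf d}\not>\psi$ holds iff $\psi\subseteq t_{\mathsf d}$. For each $\mathsf c$ and each maximal $\psi$ with $\psi>\chi_{\mathsf c}$, test the consistency of the map that is $\psi$ at $\mathsf c$ and $t_{\mathsf d}$ at every $\mathsf d\ne\mathsf c$.

Any justified map preferred to $\vec\chi$ is contained in a tested map, which is then consistent. Conversely, a consistent tested map contains a justified map by Lemma 1, and that map is preferred to $\vec\chi$ by (M). So the input is a CKR-model iff all tests fail.

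For $k$-bounded sCKRs the lists are found by enumeration. Now let $>$ be a weak order. By (M), $\psi_1\cup\psi_2\not>\psi_i$ for $i=1,2$. By asymmetry we may assume $\psi_1\not>\psi_2$, and then (U) gives $\psi_1\not>\psi_1\cup\psi_2$. With (2) we obtain
$$r(\psi_1\cup\psi_2)=\max\{r(\psi_1),r(\psi_2)\}. \tag{3}$$
Hence no set is better than $\chi$ if $\emptyset\not>\chi$. Otherwise $\{e:\{e\}>\chi\}$ is the greatest such set. ∎

By (2) and (3), the preferences in row 1 compare sets by their worst exception. They are the counterparts of the best-out ordering of [5].

### 2.2 Systems and selectors

We describe the reductions in a propositional notation. A *system* has finitely many *agents*, each with a type, whose item sets are disjoint. It also has a set $\Gamma$ of Horn rules over the items and over further atoms, called *signals*. The head of a rule is a signal or $\bot$.

A set $R$ of *kept* items is *consistent* if $R\cup\Gamma$ is satisfiable. A signal is *on* in $R$ if it is derivable from $R$, and *off* otherwise. A *solution* is a maximal consistent set.

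The *state* of an agent is the set of its items that are not kept. An agent that moves from state $\chi$ to state $\psi$ *gains* if $\psi>\chi$ and *loses* if $\chi>\psi$. We say that $R'$ *dominates* $R$ if, in moving from $R$ to $R'$, some agent gains and none loses. The same term applies to vectors of states.

**Lemma 2.** *From a system one can construct in polynomial time an sCKR $\mathfrak K$ whose justified maps correspond to the solutions, with preference corresponding to domination. For a signal $q$, we have $\mathfrak K\models\mathsf c_0:A_q(a)$ iff $q$ is on in every undominated solution. The sCKR is $k$-bounded if every agent has at most $k$ items, and it has two levels if all types are flat.*

*Proof.* We use one individual $a$ and a concept $A_p$ for each item or signal $p$. An agent $i$ of type $(P,E,o)$ contributes its own copy of $P$ and a context $\mathsf c_i$ below that copy. A further context $\mathsf c_0$ is unrelated to all others. The axioms are as follows:

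- for each item $e$, the context $o(e)$ contains $\mathrm D(A_e(a))$;
- for each item $e$ of agent $i$, the context $\mathsf c_0$ contains $\mathit{eval}(A_e,\mathsf c_i)\sqsubseteq A_e$;
- for each rule $p_1\wedge\dots\wedge p_r\to p$, the context $\mathsf c_0$ contains $A_{p_1}\sqcap\dots\sqcap A_{p_r}\sqsubseteq A_p$, where $A_\bot=\bot$. Long conjunctions are split using fresh concepts.

The context $\mathsf c_i$ has the type of agent $i$. Nothing conflicts with the assertions inherited inside the copies of $P$, so minimal consistent maps are empty there. Let $R$ be the set of items not overridden at their contexts $\mathsf c_i$. Then $H(\vec\chi)$ is satisfiable iff $R\cup\Gamma$ is, and the two theories entail the same signals. The claims follow from Lemma 1. ∎

Let $v_0,\dots,v_m$ be vectors of states for a fixed, possibly empty, list of agents. The *selector* with *positions* $v_0,\dots,v_m$ and signal $p$ consists of these agents and one more, the *switch*. The switch has a flat type with items $g_0,\dots,g_m$. Let $G_j$ consist of $g_j$ and the items that the listed agents keep in $v_j$. The rules are:

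- $\bigwedge G\to\bot$, for each set $G$ of the selector's items that is contained in no $G_j$;
- $e\to p$, for each of its items $e\notin G_0$.

The selector is *at position $j$* if it keeps exactly $G_j$, and *at rest* if $j=0$. All our selectors have constant size.

The sets $G_j$ are pairwise incomparable, so a selector at a position can keep no further item. The switch neither gains nor loses when the position changes. Indeed, an automorphism exchanges its two states, and $>$ is asymmetric.

**Lemma 3.** *Suppose that no other rule mentions the items of a selector. Then in every solution the selector is at a position, and it is at rest if its signal is off.*

*Proof.* Let $G$ be its set of kept items. If $G\subseteq G_0$, enlarging $G$ to $G_0$ derives nothing new. Otherwise the signal is on and $G\subseteq G_j$ for some $j\ge1$, and enlarging $G$ to $G_j$ derives nothing new. The claim follows by maximality. ∎

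A *plain toggle* is a two-position selector with no agent besides the switch. Given sets $\alpha>\beta$, a *locking toggle* is a selector with positions $v_0=(\beta)$ and $v_1=(\alpha)$. Its agent loses whenever the toggle returns to rest.

To *add toggles for a variable $z$* means to add one toggle with signal $z$, one with signal $\bar z$, and the rule $z\wedge\bar z\to\bot$. No other rule derives these signals. In a solution, the toggles are therefore described by the consistent set $L$ of literals that are on. We identify total assignments with sets of literals.

For a CNF $F$, the *satisfaction rules* are $\ell\to s_C$ for each clause $C$ and each literal $\ell\in C$, together with $\bigwedge_C s_C\to s$. They turn $s$ on iff $L$ meets every clause.

Finally, suppose that (W) fails, so that $\chi>\psi$, $\chi\not>\omega$ and $\omega\not>\psi$ in some type. Put
$$u_0=(\psi,\chi,\omega),\qquad u_1=(\chi,\omega,\psi),\qquad u_2=(\omega,\psi,\chi). \tag{4}$$
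Then $u_{j+1}$ dominates $u_j$, with indices taken modulo 3. This is the usual Condorcet rotation. A three-agent example of this kind is used in [9] to show that Pareto optimal matchings may fail to exist.

**Proposition 3.** *For every local preference, $\mathsf c$-entailment is coNP-hard. If (W) fails, then satisfiability is NP-hard, and some sCKR has a CAS-model but no CKR-model.*

*Proof.* Let $F$ be a CNF. For each variable $x$, take an agent with a flat type, items $x,\bar x$ and the rule $x\wedge\bar x\to\bot$. For each clause $C$, add $\bigwedge_{\ell\in C}\bar\ell\to q$. The solutions are the total assignments, and by symmetry none dominates another. The signal $q$ is on in all of them iff $F$ is unsatisfiable.

If (W) fails, use instead:

- locking toggles for all variables, built from any strict comparison;
- the satisfaction rules for $F$;
- a selector with positions $u_0,u_1,u_2$ and signal $q$, and the rule $q\wedge s\to\bot$.

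The solutions are the pairs $(L,j)$ such that $j=0$ or $s$ is off. If $F$ is unsatisfiable, then $s$ is always off, and each $(L,j)$ is dominated by $(L,j+1)$. If $\sigma$ satisfies $F$, then $(\sigma,0)$ is undominated. A dominating solution would have to keep all literals of $\sigma$ on, so it would have $s$ on and equal $(\sigma,0)$. ∎

Thus the weak orders are exactly the local preferences under which every sCKR with a CAS-model has a CKR-model.

### 2.3 Complexity under all other preferences

Let $\tau$ be a type that violates (M) or (U). Either violation involves a strict comparison, so we can fix sets $\alpha>\beta$ of type $\tau$ and use them for all locking toggles. Put
$$w^*=(\beta,u_0),\qquad V^*=\{(\alpha,u_0),(\alpha,u_1),(\alpha,u_2)\},$$
where the components $u_j$ are omitted if (W) holds. Then $(\alpha,u_0)$ dominates $w^*$. If (W) fails, each member of $V^*$ is dominated by another.

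We reduce from the $\Pi^p_2$-complete problem of evaluating $\Phi=\forall X\exists Y\,F(X,Y)$, where $F$ is in CNF. We may assume that $F$ contains a unit clause $y_0$ with $y_0\in Y$. As in [1], assignments to $X$ will be protected by making them mutually incomparable.

A system *encodes* $\Phi$ if it has a signal $q$ and, for each assignment $\sigma$ to $X$, a solution $R_\sigma$ with $q$ off, such that:

- **(E1)** $R_\sigma$ is undominated iff $F(\sigma,Y)$ is unsatisfiable;
- **(E2)** if $\Phi$ is true, every solution with $q$ off is dominated;
- **(E3)** if (W) fails, every solution with $q$ on is dominated.

In the next two lemmas, the agents come from a fixed finite set of types. The system, and each $R_\sigma$, can be computed in polynomial time.

**Lemma 4.** *If $\tau$ violates (M), then every $\Phi$ has an encoding.*

*Proof.* We first find sets $\chi$ and $\psi\subseteq\psi'$ of type $\tau$, a vector $w$ and a set $V$ of vectors such that:

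- (a) no $(\psi,v)$ with $v\in V$ dominates $(\chi,w)$;
- (b) some $(\psi',v)$ with $v\in V$ dominates $(\chi,w)$;
- (c) if (W) fails, each member of $V$ is dominated by another.

Since (M) fails in one of its two arguments, there are two cases.

*Case 1: $\chi>\psi$ and $\chi\not>\psi'$ for some $\psi\subseteq\psi'$.* Take $w=w^*$ and $V=V^*$. The first agent loses in (a) and does not lose in (b), so (a)–(c) hold.

*Case 2: Case 1 does not occur in $\tau$, but $\psi'>\chi$ and $\psi\not>\chi$ for some $\psi\subseteq\psi'$.* As Case 1 is excluded, $\chi>\psi$ would imply $\chi>\psi'$, and $\psi'>\psi$ would imply $\psi'>\psi'$. Both conclusions contradict asymmetry. Hence $\psi'\not>\psi$, and moves between $\chi$ and $\psi$ are neutral, that is, neither gains nor losses. Take
$$w=(\psi,\psi',\psi),\qquad v_0=(\chi,\psi',\psi),\qquad v_1=(\psi',\psi,\chi),\qquad v_2=(\psi,\chi,\psi'),$$
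and $V=\{v_0,v_1,v_2\}$. Each $v_{j+1}$ dominates $v_j$, which gives (c). Moreover, no $v_j$ dominates $w$:

- from $w$ to $v_0$, all moves are neutral;
- from $w$ to $v_1$, the third move is neutral and the first two are opposite, so a gain in one is a loss in the other;
- from $w$ to $v_2$, the second agent loses.

This gives (a), and (b) holds with $v_0$.

The system consists of:

- locking toggles for the variables in $X$ and plain toggles for those in $Y$;
- the satisfaction rules for $F$;
- a *main selector* with signal $q$, rest position $(\chi,w)$ and further positions $(\psi,v)$ for $v\in V$;
- the rules $q\wedge s\wedge e\to\bot$, for the items $e\in\psi'$ of the first agent of the main selector.

Intuitively, a satisfying assignment forces additional exceptions on that agent, and these are needed to dominate the rest position.

The toggles obey Lemma 3 and determine $s$. For the main selector we repeat the proof of that lemma, except that we enlarge only up to $G_j\setminus\psi'$ when $q$ and $s$ are both on. It follows that the solutions are exactly the following, for all consistent sets $L$ of literals:

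- $(L,\mathrm{rest})$, with $q$ off and main vector $(\chi,w)$;
- $(L,v)$ for $v\in V$, with $q$ on and main vector $(\psi',v)$ if $s$ is on, or $(\psi,v)$ if $s$ is off.

Put $R_\sigma=(\sigma,\mathrm{rest})$. Suppose that the $X$-literals of $L$ extend to an assignment $\sigma$ and that $\sigma\cup\mu$ satisfies $F$. For $v$ as in (b), the solution $(\sigma\cup\mu,v)$ dominates $(L,\mathrm{rest})$, because no locking toggle returns to rest. This proves (E2) and one direction of (E1).

Now let $F(\sigma,Y)$ be unsatisfiable. A solution dominating $R_\sigma$ keeps all literals of $\sigma$ on, so its $X$-literals are exactly $\sigma$ and $s$ is off. No agent of a toggle gains. Hence its main vector dominates $(\chi,w)$, contrary to (a). This proves (E1).

Finally, (E3) follows from (c) by changing $v$ and leaving $L$ fixed. ∎

**Lemma 5.** *If $\tau$ satisfies (M) and violates (U), then every $\Phi$ has an encoding.*

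*Proof.* Let $E$ be the item set of $\tau$, and let $\chi>\psi_1\cup\psi_2$ with $\chi\not>\psi_1$ and $\chi\not>\psi_2$. Call $B\subseteq E$ *acceptable* if $\chi\not>E\setminus B$. By (M), supersets of acceptable sets are acceptable.

The sets $E\setminus\psi_1$ and $E\setminus\psi_2$ are acceptable, but their intersection is not. Hence there are at least two minimal acceptable sets, and all of them are nonempty. The set $B_0=E\setminus\chi$ is acceptable. Choose minimal acceptable sets $B_f\subseteq B_0$ and $B_t\ne B_f$.

The system consists of:

- locking toggles for the variables in $X$;
- a *main selector* with signal $q$, rest position $w^*$ and further positions $V^*$;
- for each $y\in Y$, an agent of type $\tau$ with the following rules over its own items: $\bigwedge B_f\to\bar y$; $\bigwedge B\to y$ for every other minimal acceptable $B$; and $e\to q$ for every $e\notin B_0$;
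- for each clause $C$, the rule $q\wedge\bigwedge_{\ell\in C}\bar\ell\to\bot$.

Intuitively, an agent for $y$ that starts in state $\chi$ and does not lose must commit to a truth value. The clause rules check these values once $q$ is on. All selectors obey Lemma 3.

For a consistent set $L$ of $X$-literals, let $R_L$ have the toggles at $L$, the main selector at rest, and every $Y$-agent keeping $B_0$. It is consistent because $q$ is off. It is also maximal. Its selectors can keep no further item, and any further item of a $Y$-agent turns $q$ on. Since $\bar y_0$ is on, this would violate the rule for the clause $y_0$. Conversely, every solution with $q$ off is contained in some $R_L$, and so equals it.

We use the following observation. Suppose that a consistent set dominates $R$ and has all its selectors at positions. Then any solution extending it also dominates $R$. Indeed, only the states of $Y$-agents shrink, and by (M) this creates no loss and destroys no gain.

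Suppose that $L\subseteq\sigma$ and that $\sigma\cup\mu$ satisfies $F$. Put the toggles at $\sigma$ and the main selector at $(\alpha,u_0)$. Let the agent for $y$ keep $B_t$ if $\mu(y)$ is true, and $B_f$ otherwise. Distinct minimal acceptable sets are incomparable, so the literals that are on are exactly those of $\sigma\cup\mu$. The resulting set is therefore consistent. No agent loses relative to $R_L$, and the first agent of the main selector gains. By the observation, $R_L$ is dominated. This proves (E2) and one direction of (E1).

Conversely, let a solution $R'$ dominate $R_\sigma$. Its toggles are at $\sigma$. Since $R'\ne R_\sigma$, the signal $q$ is on. Each $Y$-agent keeps an acceptable set, so at least one of $y,\bar y$ is on for each $y$. Let $\mu$ select such a literal for each $y$. If $\sigma\cup\mu$ falsified a clause, the rule for that clause would derive $\bot$. Hence $F(\sigma,Y)$ is satisfiable, which proves (E1).

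For (E3), take a solution with $q$ on. Move the main selector from rest to $(\alpha,u_0)$, or from $(\alpha,u_j)$ to $(\alpha,u_{j+1})$. No signal changes, so the new set is consistent. It dominates the old one, and the observation applies. ∎

### 2.4 Proof of the classification

*Proof of Theorem 1.* Membership was shown in Section 2.1. Proposition 3 gives the lower bounds in rows 1 and 2.

For rows 3 and 4, take the encoding from Lemma 4 or 5 and apply Lemma 2.

- By (E1) and (E2), $\mathfrak K\models\mathsf c_0:A_q(a)$ holds iff $\Phi$ is true. So $\mathsf c$-entailment is $\Pi^p_2$-hard.
- For $X=\emptyset$, the least CAS-model belonging to $R_\emptyset$ is a CKR-model iff $F$ is unsatisfiable. So model checking is coNP-hard.
- If (W) fails, (E1)–(E3) show that $\mathfrak K$ has a CKR-model iff $\Phi$ is false. So satisfiability is $\Sigma^p_2$-hard.

Each reduction uses finitely many types, depending only on $>$. Let $k_0$ bound their numbers of items. ∎

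The vectors $u_j$ serve only for (E3). They can be omitted for entailment and model checking, and then every type used is $\tau$ or flat.

## 3 The connector property and known preferences

Let $e,f\notin\chi$ have the same origin. By symmetry, $\chi\cup\{e\}\not>\chi\cup\{f\}$, so (U) implies $\chi\cup\{e\}\not>\chi\cup\{e,f\}$. Hence *any local preference that ever penalizes a second exception from the same context makes $\mathsf c$-entailment $\Pi^p_2$-complete.*

**Corollary 1.** *For every local preference with (CP), $\mathsf c$-entailment is $\Pi^p_2$-complete, already for hierarchies with two levels.*

*Proof.* Let $\mathsf c'$ be the only context above $\mathsf c$, so that it is a connector. In this situation (CP) says the following. A set containing all exceptions that occur at $\mathsf c$ in some CKR-model is worse than any set that omits one of them.

Let $\mathsf c'$ state two defeasible assertions $e,f$ that exclude each other at $\mathsf c$. By symmetry, both $\{e\}$ and $\{f\}$ occur in CKR-models. So (CP) gives $\{e\}>\{e,f\}$, and (U) fails for a flat type. Apply Lemma 4 or 5 without the vectors $u_j$. ∎

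The preference (LP) for general hierarchies [3] has the following strict part: $\chi>\psi$ iff $\chi\ne\psi$ and for every $e\in\chi\setminus\psi$ there is an $f\in\psi\setminus\chi$ with $o(f)\prec o(e)$.

**Corollary 2.** *Under (LP), satisfiability is $\Sigma^p_2$-complete, already for hierarchies with two levels.*

*Proof.* On flat types, (LP) is proper inclusion. We have $\{e\}>\{e,f\}$, so (U) fails. We also have $\{e\}\not>\{g\}$ and $\{g\}\not>\{e,f\}$, so (W) fails. Thus the reduction for row 4 needs only flat types. ∎

The other rows also contain natural preferences.

- Comparing the deepest levels from which exceptions originate is in row 1.
- Comparing local profiles, that is, the numbers of exceptions per level in lexicographic order [1], is in row 3.
- Let $\chi>\psi$ iff some $f\in\psi$ satisfies $o(f)\prec o(e)$ for all $e\in\chi$. This is a bottleneck preference, and (W) fails on a two-element chain with an unrelated third element. Every maximal set better than $\psi$ has the form $\{e:o(f)\prec o(e)\}$ with $f\in\psi$. By Proposition 2, row 2 holds for this preference on arbitrary sCKRs.

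Two remarks relate these results to earlier statements.

First, our reductions need *eval*. Without it, $H(\vec\chi)$ splits into independent theories, one per context. Reasoning on $k$-bounded sCKRs is then polynomial. For local profiles, $\mathsf c$-entailment is then in $\Delta^p_2$, by computing the optimal profile at $\mathsf c$ with an NP oracle. The reduction sketched for Theorem 4 of [1] is *eval*-free, so it cannot cover local profiles unless $\Pi^p_2=\Delta^p_2$. Corollary 1 proves the bound using *eval*, and shows that the coNP bound stated there for two levels does not extend to this setting.

Second, [3] reports satisfiability as NP-complete. In the present setting its complexity depends on the preference, and by Lemma 1 the existence of a justified CAS-model is in P. The SAT encoding in [1] does not contradict this, since it also has justified models for unsatisfiable formulas. For the clauses $x\vee x\vee x$ and $\neg x\vee\neg x\vee\neg x$, its strict axioms entail $\neg T(x)$ and $\neg F(x)$, which justifies overriding both defaults.

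## 4 Unbounded repositories

Theorem 1 restricts the sCKRs only in row 2. Some restriction is necessary there.

**Theorem 2.** *If NP ≠ coNP, there is a transitive bottleneck preference for which $\mathsf c$-entailment on arbitrary sCKRs is neither in coNP nor $\Pi^p_2$-hard under polynomial-time many-one reductions.*

*Proof.* Call a type *special* if its poset is a two-element chain. Items with the lower origin are *severe*. The others are *mild*, and $m$ denotes their number.

Let $S\subseteq\mathbb N$ be such that $n\in S$ is decidable in time polynomial in $n$. Put $\chi>_S\psi$ iff all of the following hold:

- the type is special and $|E|\in S$;
- $\psi$ contains a severe item and $\chi$ contains none;
- $|\chi|\le m/2$.

This is a bottleneck preference. It is transitive because it has no two consecutive strict comparisons. Let $L_S$ be its $\mathsf c$-entailment problem. If $S$ is finite, then $L_S\in\mathrm{coNP}$ by Proposition 2.

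If $S$ is cofinite, then $L_S$ is $\Pi^p_2$-hard. Given $\Phi$, pad $Y$ so that $2|Y|+1\in S$, and take:

- locking toggles for $X$, built from a fixed strict comparison;
- one agent of special type, with a severe item $t$ and mild items $y,\bar y$ for $y\in Y$;
- the rules $t\to q$, $y\wedge\bar y\to\bot$ for each $y\in Y$, and $t\wedge\bigwedge_{\ell\in C}\bar\ell\to\bot$ for each clause $C$.

Starting from a solution without $t$, this agent cannot lose. It gains exactly when it comes to keep $t$ and a total assignment to $Y$. If $\Phi$ is true, every solution without $t$ is therefore dominated. If $F(\sigma,Y)$ is unsatisfiable, then $\sigma$ together with any total assignment to $Y$ gives an undominated solution without $t$. So $q$ is entailed iff $\Phi$ is true.

We now apply Ladner's delayed diagonalization [10]. List requirements $Q_0,Q_1,\dots$ as follows. The even ones say, for each clocked coNP machine, that it does not accept $L_S$. The odd ones say, for each clocked polynomial-time function, that it does not reduce the evaluation of $\forall\exists$-formulas to $L_S$. A true requirement has a witness, which exhaustive search finds with finitely many queries to $S$.

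Define $h(0)=0$, and let $n\in S$ iff $h(n)$ is even. Put $h(n+1)=h(n)+1$ if the search for a witness to $Q_{h(n)}$ succeeds within $n$ steps, querying only numbers up to $n$. Otherwise put $h(n+1)=h(n)$. Then $h(n)$ is computable in time polynomial in $n$.

Suppose that $h$ is eventually constant with value $i$. Then $Q_i$ is false. If $i$ is even, $S$ is cofinite and $L_S\in\mathrm{coNP}$. If $i$ is odd, $S$ is finite and $L_S$ is $\Pi^p_2$-hard. In both cases $L_S$ is a $\Pi^p_2$-hard problem in coNP, so NP = coNP. Hence $h$ is unbounded, and all requirements hold. ∎
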